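# Optimizing the Hurwicz criterion in decision trees with imprecise probabilities: second-level completeness and a sharp approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of choosing a deterministic strategy that maximizes the Hurwicz criterion, with a fixed rational pessimism index $\alpha$, in a decision tree with probability intervals. Jeantet and Spanjaard proved NP-hardness for non-separable trees at $\alpha=0$. We prove that the problem is $\Sigma_2^p$-complete for every $\alpha\in(0,1]$, both when the random variables may have any joint distribution consistent with the intervals and when they are independent and shared between nodes. For nonnegative utilities, a polynomial-time algorithm with an NP oracle can guarantee a fraction $1-\alpha$ of the optimum, and no larger constant fraction unless the polynomial hierarchy collapses. The lower bound holds for trees of bounded height with utilities 0 and 1. We also show that NP-hardness does not require non-separability: on separable trees the problem is NP-complete for every $\alpha\in(0,1)$. There it has a fully polynomial approximation scheme when utilities are nonnegative.

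**Key words:** Decision trees; Imprecise probabilities; Hurwicz criterion; Polynomial hierarchy; Approximation

## 1 Introduction

A decision maker who knows probabilities only up to intervals cannot assign a single expected utility to a decision. She can judge it by its lowest possible expected utility (*Γ-maximin*) or by its highest (*Γ-maximax*). The Hurwicz criterion, in the form studied by Jaffray and Jeleva [8], gives weight $\alpha$ to the first value and weight $1-\alpha$ to the second. In a sequential problem she applies the criterion to whole strategies, of which there may be exponentially many.

Jeantet and Spanjaard [9] began the algorithmic study of this problem in decision trees. For *separable* trees, where probabilities can be chosen separately at each chance node, they showed that rolling back solves the cases $\alpha=0$ and $\alpha=1$. For the other values they gave an exact bicriteria procedure, with no polynomial time bound in general. Their main complexity result is that Γ-maximax optimization is NP-hard in *non-separable* trees. Fargier, Jeantet and Spanjaard [3] then showed that even evaluating the Γ-maximin value of a strategy is NP-hard. Fargier, Ben Amor and Guezguez [2] remarked that the corresponding optimization problem probably lies beyond NP.

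Non-separability appears in two forms in [9]. In its oil wildcatter example, the conditional probability tables must come from one joint distribution. In its NP-hardness proof, independent variables are reused at several nodes. We call these the *joint* and the *product* readings of a tree. We obtain the following classification for fixed rational $\alpha$.

| | $\alpha=0$ | $0<\alpha<1$ | $\alpha=1$ |
|---|---|---|---|
| Separable | polynomial [9] | NP-complete | polynomial [9] |
| Non-separable, either reading | NP-complete (cf. [9]) | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |

Our main result, Theorem 1, also locates the point where the second level begins. With nonnegative utilities, an optimal Γ-maximax strategy achieves a fraction $1-\alpha$ of the optimal Hurwicz value, and it can be found with an NP oracle. We show that every larger constant fraction is $\Sigma_2^p$-hard to achieve. Thus, in the worst case, an algorithm equipped with a SAT solver can do no better than ignore the pessimistic term, unless the polynomial hierarchy collapses. Under the joint reading this already happens when each path has two decisions and two chance nodes, as in the oil wildcatter problem.

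Hardness beyond NP is known in neighbouring models. Wu, Demeulemeester and Matuschke [18] prove $\Sigma_2^p$-hardness for history-independent policies in Markov decision processes with budgeted uncertainty. Suilen and Pérez [16] classify discounted robust Markov decision processes. These are compact models, whose unfolding into a tree can be exponentially large or infinite. The closest results concern games. Under the product reading, Γ-maximin is essentially a max-min problem against an opponent with imperfect recall, and exact $\Sigma_2^p$-completeness is known for such games (Li, Zanuttini and Ventos [11]; see also [1]). For that reading, our contribution is therefore the approximation threshold. For the joint reading we know of no earlier second-level hardness result.

Section 2 treats a single lottery and Section 3 defines the sequential problem. Section 4 deals with separable trees and Section 5 with non-separable ones. Section 6 lists some remaining questions.

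## 2 Single stage decisions with imprecise probabilities

Consider $k$ outcomes with utilities $u_1,\dots,u_k$ and probability intervals $[p_j^-,p_j^+]\subseteq[0,1]$. We assume that
$$\Delta=\Big\{p:\ p_j^-\le p_j\le p_j^+\text{ for all }j,\ \sum_jp_j=1\Big\}$$
is nonempty. An interval is *sharp* if it is a single point and *vacuous* if it is $[0,1]$. We use the same words for a variable or a node all of whose intervals are of that kind.

The lower and upper expected utilities are the minimum and the maximum of $\sum_jp_ju_j$ over $\Delta$. Both can be computed greedily [9, Section 2]. We need the dual form of this fact. Put $h_j(t)=\min\{p_j^-t,\ p_j^+t\}$.

**Proposition 1.** *For every real $\theta$,*
$$\min_{p\in\Delta}\sum_jp_ju_j\ \ge\ \theta+\sum_jh_j(u_j-\theta),$$
*and equality holds for some $\theta\in\{u_1,\dots,u_k\}$.*

*Proof.* For $p\in\Delta$ we have $\sum_jp_ju_j=\theta+\sum_jp_j(u_j-\theta)$, which gives the inequality. Now start from $p=p^-$ and raise the coordinates to their upper bounds, in increasing order of $u_j$, stopping when the total reaches 1. Let $\theta$ be the utility of the last coordinate raised, or the least utility if none is raised. Then $p_j=p_j^+$ when $u_j<\theta$, and $p_j=p_j^-$ when $u_j>\theta$. Hence equality holds. ■

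## 3 Multistage decisions with imprecise probabilities

A decision tree $\mathcal T$ has $N$ nodes, which are decision nodes, chance nodes or leaves. Each leaf carries a utility. A chance node $v$ is labelled by a random variable $X_v$ with a finite domain. It has one branch for each value $x$, carrying an interval $[p^-_{v,x},p^+_{v,x}]$. These intervals define a nonempty set $\Delta_v$ as in Section 2. No variable occurs twice on a path from the root. All numbers are rational and written in binary.

A *strategy* $s$ selects one branch at each decision node. Together with values for all the variables, it determines a leaf. Let $E(s,P)$ be the expected utility of that leaf under a distribution $P$ of the variables. Given the set $\mathcal P_{\mathcal T}$ of admissible distributions, put
$$\underline E(s)=\min_{P\in\mathcal P_{\mathcal T}}E(s,P),\qquad \overline E(s)=\max_{P\in\mathcal P_{\mathcal T}}E(s,P),$$
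$$H_\alpha(s)=\alpha\underline E(s)+(1-\alpha)\overline E(s),\qquad \mathrm{OPT}_\alpha=\max_sH_\alpha(s).$$

**The joint reading.** Let $past(v)$ be the event that the variables on the path to $v$ take the values shown on that path. The set $\mathcal P_{\mathcal T}$ consists of all joint distributions such that, for every chance node $v$ and value $x$,
$$p^-_{v,x}\,P(past(v))\ \le\ P(past(v),\,X_v=x)\ \le\ p^+_{v,x}\,P(past(v)).\tag{1}$$

**The product reading.** All nodes labelled by the same variable carry the same intervals. The set $\mathcal P_{\mathcal T}$ consists of the distributions under which the variables are independent and each marginal respects its intervals.

**Example 1.** A fair coin $A$ is tossed, and on both branches a vacuous binary variable $X$ is then observed. The utility is 1 if $X=A$ and 0 otherwise. Under the joint reading the expected utility ranges over $[0,1]$. Under the product reading it is exactly $1/2$.

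**Separable trees.** If all chance nodes have distinct variables, their distributions can be chosen separately, and the two readings give the same values. Every tree that is separable in the sense of [9] can be relabelled in this way. If a strategy $s$ at a chance node $v$ consists of substrategies $s_1,\dots,s_k$, then
$$\underline E(s)=\min_{p\in\Delta_v}\sum_jp_j\underline E(s_j),\qquad \overline E(s)=\max_{p\in\Delta_v}\sum_jp_j\overline E(s_j).\tag{2}$$

For a fixed rational $\alpha\in[0,1]$, the problem $\mathrm{HURWICZ}_\alpha$ is the following.

INSTANCE: a tree $\mathcal T$ with $\mathcal P_{\mathcal T}\neq\emptyset$, and a rational $\tau$.

QUESTION: is $\mathrm{OPT}_\alpha\ge\tau$?

For nonnegative utilities, an algorithm has *ratio* $\rho$ if it always returns a strategy $s$ with $H_\alpha(s)\ge\rho\,\mathrm{OPT}_\alpha$. All algorithms are deterministic.

In [9], the subtrees of a chance node are also required to have the same structure. Our algorithms do not need this symmetry. The hardness results in the table above and in Theorem 1 hold with it, as we indicate along the way. Proposition 8(ii) uses trees without it.

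## 4 The Hurwicz criterion in separable decision trees

We first show that the two polynomial cases found in [9] are the only ones, unless $\mathrm P=\mathrm{NP}$.

**Proposition 2.** *For every rational $\alpha\in(0,1)$, $\mathrm{HURWICZ}_\alpha$ is NP-complete on separable trees. This holds even with nonnegative utilities and at most two non-sharp chance nodes on each path.*

*Proof.* A strategy can be evaluated in polynomial time by (2), so the problem is in NP.

We reduce from SUBSET SUM, with positive integers $a_1,\dots,a_n$ and a positive target $t$. The root is a vacuous binary chance node. Its first branch gives the sure utility $-2(1-\alpha)t$. Its second branch leads to a sharp chance node that draws $i$ uniformly from $\{1,\dots,n\}$. The decision maker then chooses between the sure utility 0 and a vacuous binary lottery with utilities $-2(1-\alpha)na_i$ and $\alpha na_i$. All chance nodes have distinct variables.

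Let $\sigma$ be the sum of the $a_i$ for which a strategy $s$ takes the lottery. On the second branch the lower and upper values are $-2(1-\alpha)\sigma$ and $\alpha\sigma$. At the root,
$$\underline E(s)=-2(1-\alpha)\max\{\sigma,t\},\qquad\overline E(s)=\alpha\sigma .$$
Consequently
$$H_\alpha(s)=\alpha(1-\alpha)\big(\sigma-2\max\{\sigma,t\}\big)=-\alpha(1-\alpha)\big(t+|\sigma-t|\big).$$
So $\mathrm{OPT}_\alpha\ge-\alpha(1-\alpha)t$ exactly when some subset sums to $t$.

Adding a constant makes the utilities nonnegative. For symmetry, replace the first branch of the root by a copy of the second with new variables and constant utility. ■

The bicriteria procedure of [9] can nevertheless be turned into an approximation scheme. We keep an approximate Pareto set, an idea that is standard since [12]. The difficulty lies at chance nodes with many children, where both expressions in (2) couple the children.

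**Proposition 3.** *Given a separable tree with nonnegative utilities and $\varepsilon\in(0,1)$, one can compute a list of strategies in time polynomial in the input size and $1/\varepsilon$. For every $\alpha\in[0,1]$, this list contains a strategy $s$ with $H_\alpha(s)\ge(1-\varepsilon)\mathrm{OPT}_\alpha$.*

*Proof.* Put $M=\lceil2N/\varepsilon\rceil$. For a node $v$, let $n_v$ be the number of nodes in its subtree. Let $U_v$ be the largest upper value of a substrategy at $v$, which is computed by rolling back. Working upwards, we build lists $L_v$ such that every substrategy $s$ at $v$ has some $s'\in L_v$ with
$$\underline E(s')\ge\underline E(s),\qquad\overline E(s')\ge\overline E(s)-2(n_v-1)U_v/M.\tag{3}$$

At a leaf there is nothing to do. At a decision node we take the union of the children's lists, which preserves (3). If $U_v=0$, all values at $v$ are zero and any one substrategy suffices.

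Consider a chance node $v$ with $U_v>0$ and children $1,\dots,k$. Write $[p_j^-,p_j^+]$ for its intervals, and put
$$R=1-\sum_jp_j^-,\qquad\pi_j(b)=\min\{p_j^+,\ p_j^-+bR/M\}.$$
A *configuration* consists of a substrategy $t=(t_1,\dots,t_k)$ with $t_j\in L_j$, and nonnegative integers $b_1,\dots,b_k$ with sum at most $M$. Its *score* is
$$g=\sum_j\big\lfloor M\,\pi_j(b_j)\,\overline E(t_j)/U_v\big\rfloor .$$
The vector $(\pi_j(b_j))_j$ respects the intervals and has total at most 1, so it can be raised to an element of $\Delta_v$. As utilities are nonnegative,
$$gU_v/M\le\overline E(t)\le U_v.\tag{4}$$
In particular $0\le g\le M$.

Conversely, given $t$, let $p\in\Delta_v$ attain $\overline E(t)$. Put $b_j=\lceil(M-k)(p_j-p_j^-)/R\rceil$, or $b_j=0$ if $R=0$. Then $\sum_jb_j\le M$ and $\pi_j(b_j)\ge(1-k/M)p_j$. The score of this configuration satisfies
$$gU_v/M\ \ge\ (1-k/M)\overline E(t)-kU_v/M\ \ge\ \overline E(t)-2kU_v/M.\tag{5}$$

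For each attainable score, we put in $L_v$ the substrategy of a configuration with that score and the largest lower value. By Proposition 1, such a configuration is found by maximizing
$$\theta+\sum_jh_j\big(\underline E(t_j)-\theta\big)$$
over the configurations with that score, and over the lower values $\theta$ occurring in the children's lists. For fixed $\theta$ this is a knapsack dynamic program. Its states are the index $j$, the partial sum of the $b_j$, and the partial score, so there are $O(kM^2)$ states.

To verify (3), take $s=(s_1,\dots,s_k)$ and replace each $s_j$ by its representative $t_j\in L_j$. By (2), $\underline E(t)\ge\underline E(s)$. Since $\sum_jp_jU_j\le U_v$ for every $p\in\Delta_v$, we also have
$$\overline E(t)\ge\overline E(s)-2\max_j(n_j-1)\,U_v/M.$$
By (4) and (5), some $s'\in L_v$ has $\underline E(s')\ge\underline E(t)$ and $\overline E(s')\ge\overline E(t)-2kU_v/M$. As $\max_j(n_j-1)+k\le n_v-1$, this proves (3).

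Every list has at most $N(M+1)$ entries. The stored values are values of actual substrategies and have polynomial length. So the running time is polynomial.

Finally, let $U$ be the value of $U_v$ at the root. By (3), the representative of an optimal strategy loses at most $(1-\alpha)\varepsilon U$ in Hurwicz value. Nonnegativity gives $\mathrm{OPT}_\alpha\ge(1-\alpha)U$, which completes the proof. ■

## 5 The Hurwicz criterion in non-separable decision trees

We now come to the main result.

**Theorem 1.** *Fix a rational $\alpha\in(0,1]$ and either of the two readings.*

*(i) $\mathrm{HURWICZ}_\alpha$ is $\Sigma_2^p$-complete, whereas $\mathrm{HURWICZ}_0$ is NP-complete.*

*(ii) For every fixed $\varepsilon\in(0,\alpha)$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}_\alpha\ge1-\varepsilon$ from $\mathrm{OPT}_\alpha\le1-\alpha$. This holds for trees with utilities in $\{0,1\}$, with sharp or vacuous intervals, and of height bounded in terms of $\varepsilon$ alone. Under the joint reading, height four suffices.*

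*(iii) For nonnegative utilities, ratio $1-\alpha$ can be achieved in polynomial time with an NP oracle. No larger constant ratio can be achieved in this way unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

We prove the upper bounds first, and then give one reduction for each reading.

**Upper bounds.** For the joint reading we use the small-support argument familiar from probabilistic satisfiability [4].

**Proposition 4.** *Under either reading, $\mathrm{HURWICZ}_\alpha$ is in $\Sigma_2^p$ and $\mathrm{HURWICZ}_0$ is in NP. In polynomial time with an NP oracle, one can find a strategy maximizing $\overline E$, and test whether a given strategy has $\underline E(s)\le0$.*

*Proof.* We show that $\underline E(s)$ and $\overline E(s)$ are attained at distributions with descriptions of polynomial length.

Under the joint reading, $E(s,\cdot)$ is linear. The set $\mathcal P_{\mathcal T}$ is a polytope defined by nonnegativity, normalization and at most $2N$ inequalities (1). A vertex therefore has at most $2N+1$ nonzero coordinates. They solve a nonsingular linear system with coefficients of polynomial length, so they have polynomial length by Cramer's rule. We describe the vertex by listing its support and these coordinates.

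Under the product reading, $E(s,\cdot)$ is affine in each marginal, because no variable is repeated on a path. Its extrema are attained when each marginal is a vertex of its set $\Delta_v$. We list these marginals.

In both cases, admissibility and $E(s,P)$ can be computed from the description in polynomial time. Let $P,Q$ range over admissible distributions with such descriptions. Then $\mathrm{OPT}_\alpha\ge\tau$ is equivalent to
$$\exists s\ \exists P\ \forall Q:\quad\alpha E(s,Q)+(1-\alpha)E(s,P)\ge\tau .$$
For $\alpha=0$ the last quantifier is unnecessary. The numbers $E(s,P)$ are rationals of polynomial length, so binary search and prefix search with an NP oracle find a pair $(s,P)$ maximizing them. Finally, $\underline E(s)\le0$ means that $E(s,Q)\le0$ for some $Q$. ■

**The joint reading.** Here we cannot ask two variables to be independent, since the constraints (1) are linear. So the distribution of hidden variables may depend on what the decision maker has observed. The next construction shows that linear constraints can still force the relevant marginals to come from a single distribution.

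For words $d,y\in F^m$, let $\operatorname{dist}(d,y)$ be the fraction of positions where they differ.

**Proposition 5.** *Let $F$ be a finite alphabet and let $C$ be a Boolean circuit. Suppose that*
$$K=\{y\in F^m:\ C(y,w)=1\text{ for some }w\}$$
*is nonempty. In time polynomial in $m$, $|F|$ and $|C|$, one can build a tree of height four, with utilities in $\{0,1\}$ and sharp or vacuous intervals, having the following properties under the joint reading. The set $\mathcal P_{\mathcal T}$ is nonempty. There is a strategy $s_d$ for each $d\in F^m$, with*
$$\underline E(s_d)=\min_{y\in K}\operatorname{dist}(d,y),\qquad\overline E(s_d)=\max_{y\in K}\operatorname{dist}(d,y).$$
*All other strategies yield utility 0 surely.*

*Proof.* We may assume that gates have fan-in at most two. We use the following variables:

- $A$, with domain $\{1,\dots,m\}$;
- $Z,Y_1,\dots,Y_m$, with domain $F$;
- one Boolean variable for each wire of $C$;
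- a Boolean variable $B_{i,c}$ for each $2\le i\le m$ and $c\in F$.

Consider the following relations, each of which involves at most three variables.

- (a) Each input wire for $y$ equals the corresponding bit of the corresponding $Y_i$. Each gate is evaluated correctly. The output wire equals 1.
- (b) For each $i$: if $A=i$, then $Z=Y_i$.
- (c) For each $i\ge2$ and $c\in F$: $B_{i,c}=1$ if and only if either $A=i$ and $Y_i=c$, or $A=1$ and $Y_i\ne c$.

For each relation $r$, introduce a further variable $G_r$ whose domain is the set of tuples allowed by $r$.

The root is a decision node with three kinds of options.

1. The *main option* draws $A$ with sharp uniform probabilities. After seeing $A=i$, the decision maker chooses $d_i\in F$. Then $Z$ is drawn with vacuous intervals. The utility is 1 if $Z\ne d_i$, and 0 otherwise.
2. For each relation $r$ and each variable $V$ in it, an option draws $G_r$ with vacuous intervals. On the branch $G_r=g$ it then draws $V$, giving sharp probability 1 to the value that $g$ assigns to $V$. All utilities are 0.
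3. For each $B_{i,c}$, an option draws this variable with the sharp probability $P(B_{i,c}=1)=1/m$. Both utilities are 0.

The tree has polynomial size. The subtrees of each chance node have the same shape and the same variables. Let $s_d$ be the strategy that takes the main option and then plays $d=(d_1,\dots,d_m)$.

Let $P$ be admissible. By the options of the second kind, each variable of $r$ agrees with $G_r$ almost surely. So all relations hold almost surely, and by (a) the word $Y=(Y_1,\dots,Y_m)$ lies in $K$ almost surely. Since $A$ is uniform, relation (c) and the options of the third kind give
$$P(Y_i=c\mid A=i)+P(Y_i\ne c\mid A=1)=1\qquad(i\ge2).$$
Hence $P(Y_i=c\mid A=i)=P(Y_i=c\mid A=1)$ for all $i$ and $c$, the case $i=1$ being trivial. Using (b), we obtain
$$E(s_d,P)=\frac1m\sum_iP(Y_i\ne d_i\mid A=i)=\frac1m\sum_iP(Y_i\ne d_i\mid A=1).$$
This is the conditional expectation of $\operatorname{dist}(d,Y)$ given $A=1$. It therefore lies between the stated minimum and maximum.

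Conversely, take $y\in K$ and $w$ with $C(y,w)=1$. Fix $Y=y$ and fix the wires accordingly. Let $A$ be uniform, define $Z$ and the $B_{i,c}$ by (b) and (c), and let each $G_r$ be the tuple of values of its variables. The event $B_{i,c}=1$ is then $A=i$ if $y_i=c$, and $A=1$ otherwise. In both cases it has probability $1/m$. So this distribution is admissible, and it gives $E(s_d,P)=\operatorname{dist}(d,y)$. ■

Maximizing $\underline E(s_d)$ now amounts to finding a word far from $K$. This is a covering radius problem, a known source of second-level hardness [5]. To obtain a gap close to 1, we encode assignments by a list-decodable code. Related encodings were used for NP witnesses by Kumar and Sivakumar [10], and for second-level approximation by Umans [17].

We use the following form of list decoding [6, 13]. *Given a prime $q$, an integer $n<q$ and a function $y:\mathbb F_q\to\mathbb F_q$, one can list all polynomials of degree less than $n$ that agree with $y$ at more than $\sqrt{nq}$ points, deterministically and in time polynomial in $q$.*

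Given a 3-CNF formula $\varphi(x,z)$, call an assignment $x$ *blocking* if no $z$ satisfies $\varphi(x,z)$. Deciding whether a blocking assignment exists is $\Sigma_2^p$-complete [15].

**Proposition 6.** *Under the joint reading, for every fixed $\varepsilon\in(0,1)$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}_1\ge1-\varepsilon$ from $\mathrm{OPT}_1=0$ on the trees of Proposition 5.*

*Proof.* We may take $\varepsilon$ rational. Let $\varphi(x,z)$ be given, with $x\in\{0,1\}^n$. Choose a prime $q>n/\varepsilon^2$ with $q=O(n/\varepsilon^2)$. Take $F=\mathbb F_q$ and $m=q$, and index the positions of a word by $\mathbb F_q$. Encode $x$ by the word
$$c_x=\Big(\sum_{j=1}^nx_jt^{j-1}\Big)_{t\in\mathbb F_q}.$$
For a word $y$, put $L(y)=\{x:\operatorname{dist}(c_x,y)\le1-\varepsilon\}$. Since $\varepsilon q>\sqrt{nq}$, the set $L(y)$ can be computed in polynomial time. Define
$$K=\{y\in F^q:\ L(y)\text{ contains no blocking assignment}\}.$$

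Membership in $K$ has a witness of polynomial length, namely a satisfying $z$ for each $x\in L(y)$. The verifier computes $L(y)$ and checks these assignments. We can therefore construct in polynomial time a circuit $C$ defining $K$ as in Proposition 5.

The set $K$ is nonempty. Indeed, the word $y=(t^n)_{t\in\mathbb F_q}$ agrees with each $c_x$ in at most $n<\varepsilon q$ positions, so $L(y)=\emptyset$. Apply Proposition 5.

If there is no blocking assignment, then $K=F^q$. Every $d$ then belongs to $K$, so every strategy has lower value 0.

If $x$ is blocking, then $x\notin L(y)$ for all $y\in K$. Thus $\operatorname{dist}(c_x,y)>1-\varepsilon$ for all $y\in K$, and $\underline E(s_{c_x})>1-\varepsilon$. ■

**The product reading.** Here we rely on a theorem of Haviv, Regev and Ta-Shma [7], which extends work of Ko and Lin. *There is a constant $\delta>0$ for which it is $\Sigma_2^p$-hard to distinguish the following two cases for a 3-CNF formula $\varphi(x,z)$:*

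- *(yes) for some $x$, every $z$ leaves at least a fraction $\delta$ of the clauses false;*
- *(no) for every $x$, some $z$ satisfies all the clauses.*

We also use the following *substitution rule*. Replace some leaves of $\mathcal T$ by copies of a tree $\mathcal T'$, each copy having its own new variables. Then the new tree has the same $\mathrm{OPT}_1$ as $\mathcal T$ with those leaves given the utility $\mathrm{OPT}_1(\mathcal T')$. The same statement holds for $\mathrm{OPT}_0$.

To see this, note that the expected utilities of the copies enter $E(s,P)$ with nonnegative weights, and that these weights depend only on the decisions and variables of $\mathcal T$. Different copies involve disjoint decisions and variables. So both the distribution and the strategy can be optimized copy by copy.

**Proposition 7.** *Under the product reading, for every fixed $\varepsilon\in(0,1)$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}_1\ge1-\varepsilon$ from $\mathrm{OPT}_1=0$. This holds for trees of height $O(1+\log(1/\varepsilon))$, with utilities in $\{0,1\}$ and sharp or vacuous intervals.*

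*Proof.* Let $\varphi(x,z)$ have $m$ clauses, and let $o_i$ be the number of clauses containing $x_i$. Put $D=m+\sum_io_i\le4m$. Regard each variable of $\varphi$ as a vacuous binary random variable.

The root of a tree $\mathcal T_1$ is a sharp chance node with the following branches.

- For each clause, a branch of probability $1/D$ draws the variables of that clause. The utility is 1 if the clause is false, and 0 otherwise.
- For each $x_i$, a branch of probability $o_i/D$ lets the decision maker choose a bit $b_i$ and then draws $x_i$. The utility is 1 if $x_i\ne b_i$, and 0 otherwise.

A strategy is a vector $b$. Let $f(x,z)$ be the number of false clauses. The minimum defining the lower value is attained at deterministic values of the vacuous variables, so
$$\underline E(b)=\frac1D\min_{x,z}\Big(f(x,z)+\sum_{i:\,x_i\ne b_i}o_i\Big).$$

In the no case, taking $x=b$ shows that $\underline E(b)=0$ for every $b$. In the yes case, choose $b$ with $f(b,z)\ge\delta m$ for all $z$. Changing one $x_i$ affects at most $o_i$ clauses, so the expression in parentheses is at least $f(b,z)$. Hence $\underline E(b)\ge\delta/4$.

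Obtain $\mathcal T_{r+1}$ from $\mathcal T_1$ by replacing each leaf of utility 0 with a copy of $\mathcal T_r$ on new variables. The substitution rule gives
$$1-\mathrm{OPT}_1(\mathcal T_r)=\big(1-\mathrm{OPT}_1(\mathcal T_1)\big)^r.$$
Take the least $r$ with $(1-\delta/4)^r\le\varepsilon$. Then $\mathcal T_r$ has the required gap, height at most $4r$, and polynomial size.

Since the height is bounded, the subtrees of each chance node can be given the same shape at polynomial cost. It suffices to add dummy nodes, duplicate options and branches of probability 0. ■

*Proof of Theorem 1.* The trees of Propositions 6 and 7 have utilities in $\{0,1\}$, so every strategy satisfies
$$\underline E(s)\le H_\alpha(s)\le\alpha\underline E(s)+1-\alpha.\tag{6}$$
Thus $\mathrm{OPT}_1\ge1-\varepsilon$ implies $\mathrm{OPT}_\alpha\ge1-\varepsilon$, and $\mathrm{OPT}_1=0$ implies $\mathrm{OPT}_\alpha\le1-\alpha$. This proves (ii). With Proposition 4, it also proves the first half of (i).

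For $\alpha=0$, membership in NP is in Proposition 4, and hardness under the product reading is [9, Proposition 3]. For the joint reading, apply Proposition 5 with $m=1$ and $F=\{0,1\}$. Let $K$ always contain 0, and contain 1 exactly when a given formula is satisfiable. Delete the choice $d_1=1$. Then $\mathrm{OPT}_0$ is 1 if the formula is satisfiable, and 0 otherwise.

For (iii), compute a strategy $s$ maximizing $\overline E$ by Proposition 4. Nonnegativity gives
$$H_\alpha(s)\ge(1-\alpha)\overline E(s)\ge(1-\alpha)\mathrm{OPT}_\alpha.$$
Now suppose that a polynomial-time algorithm with an NP oracle has ratio $\rho>1-\alpha$. Choose $\varepsilon$ with $\rho(1-\varepsilon)>1-\alpha$, and run the algorithm on the trees of Proposition 6 or 7. If $\mathrm{OPT}_1\ge1-\varepsilon$, it returns $s$ with $H_\alpha(s)>1-\alpha$, so $\underline E(s)>0$ by (6). If $\mathrm{OPT}_1=0$, then $\underline E(s)=0$. One more oracle query separates these cases, so $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. ■

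**Approximation without an oracle.** The last result includes the Γ-maximax case $\alpha=0$. For that case it strengthens the NP-hardness proved in [9] to an inapproximability bound with the optimal exponent.

**Proposition 8.** *Assume nonnegative utilities and $\mathrm P\ne\mathrm{NP}$, and fix a rational $\alpha\in[0,1]$.*

*(i) Under the joint reading, no polynomial-time algorithm has a positive ratio, even one depending on the instance.*

*(ii) Under the product reading with $\alpha<1$, ratio $(1-\alpha)/N$ is achievable in polynomial time. On trees that need not be symmetric, ratio $N^{-1+\varepsilon}$ is not achievable in polynomial time for any fixed $\varepsilon>0$.*

*Proof.* We use an observation of Selman [14]. Suppose that, given two formulas $\varphi_0,\varphi_1$ of which exactly one is satisfiable, we can identify that one in polynomial time. On other pairs, cut the procedure off at its time bound and answer arbitrarily if necessary. Fixing the variables of a formula one at a time then solves SAT in polynomial time.

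(i) Apply Proposition 5 with $m=1$, $F=\{0,1\}$ and $K=\{i:\varphi_i\text{ is satisfiable}\}$. If $K=\{i\}$, then $s_{1-i}$ has Hurwicz value 1 and every other strategy has value 0. An algorithm with a positive ratio therefore identifies $i$.

(ii) For each leaf, multiply its utility by the largest admissible probability of each chance branch on its path. Let $\mu$ be the largest such product. Then $\mathrm{OPT}_\alpha\le N\mu$. The variables on a path are distinct and independent, so any strategy whose decisions lead towards a maximizing leaf has $\overline E(s)\ge\mu$. This gives ratio $(1-\alpha)/N$.

For the lower bound, assume $\varepsilon<1$ and fix an integer $r\ge5/\varepsilon$. Zuckerman's theorem [19], in its gap form, maps a formula in polynomial time to a graph with $\nu\ge2$ vertices and independence number $\iota$. We have $\iota\ge\nu^{1-1/r}$ if the formula is satisfiable, and $\iota\le\nu^{1/r}$ otherwise.

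Give each edge a vacuous variable whose two values are its endpoints. Build a tree that draws a vertex uniformly and then draws the variables of its incident edges in turn. It stops with utility 0 as soon as one of them differs from that vertex, and otherwise gives utility 1. For deterministic values of the edge variables, the vertices that obtain utility 1 form an independent set. Any independent set can be made to obtain utility 1. So the upper value is $\iota/\nu$.

This tree has at most $2\nu^2$ nodes, and exactly $\nu$ leaves of utility 1. Substitute copies of the tree for these leaves repeatedly, to a total of $\ell$ levels. By the substitution rule, the resulting tree has upper value $(\iota/\nu)^\ell$. It has at most $4\nu^{\ell+1}$ nodes.

Given $\varphi_0,\varphi_1$, let their graphs have $\nu_0,\nu_1$ vertices. Let $n$ be the least integer exceeding $\nu_0$, $\nu_1$ and $9/(1-\alpha)$. Choose the largest $\ell_i$ with $\nu_i^{\ell_i}\le n^r$, so that $\nu_i^{\ell_i}>n^{r-1}$. The tree with $\ell_i$ levels has upper value at least $1/n$ if $\varphi_i$ is satisfiable. Otherwise its upper value is at most $n^{-(r-1)^2/r}\le n^{2-r}$.

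Join the two trees, on disjoint variables, by a decision node. The result has $N\le9n^{r+1}$ nodes. If exactly one formula is satisfiable, choosing the other achieves a ratio of at most
$$\frac{n^{3-r}}{1-\alpha}<\frac{n^{4-r}}9\le N^{-1+\varepsilon},$$
where we used $(r+1)(1-\varepsilon)\le r-4$. An algorithm with ratio $N^{-1+\varepsilon}$ therefore identifies the satisfiable formula. ■

## 6 Conclusion

For fixed rational $\alpha>0$, and under both readings, Hurwicz optimization in non-separable trees is complete for the second level of the polynomial hierarchy. With nonnegative utilities, $1-\alpha$ is the best constant ratio achievable in polynomial time with an NP oracle, unless the hierarchy collapses.

This bears on the branch and bound approach suggested in [9]. Consider any upper bound on $\mathrm{OPT}_\alpha$ computable in polynomial time with an NP oracle. By Theorem 1(ii), unless the hierarchy collapses, it overestimates the optimum by an amount arbitrarily close to $\alpha$, or more, on some trees with utilities in $\{0,1\}$. Such methods will therefore need additional structure to carry guarantees. Separability is one such structure, by Proposition 3.

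We have not treated randomized strategies. Nor do our upper bounds cover models that combine conditional tables with arbitrary independence assumptions, where the admissible set is defined by polynomial constraints. The exact complexity of these two variants remains to be determined.

## References

1. L. Carminati, B. H. Zhang, F. Cacciamani, J. Li, G. Farina, N. Gatti and T. Sandholm. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841, 2026.
2. H. Fargier, N. Ben Amor and W. Guezguez. On the complexity of decision making in possibilistic decision trees. In *UAI*, 2011. arXiv:1202.3718.
3. H. Fargier, G. Jeantet and O. Spanjaard. Resolute choice in sequential decision problems with multiple priors. In *IJCAI*, 2011.
4. G. Georgakopoulos, D. Kavvadias and C. H. Papadimitriou. Probabilistic satisfiability. *Journal of Complexity*, 4:1–11, 1988.
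5. V. Guruswami, D. Micciancio and O. Regev. The complexity of the covering radius problem. *Computational Complexity*, 14:90–121, 2005.
6. V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45:1757–1767, 1999.
7. I. Haviv, O. Regev and A. Ta-Shma. On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. *Theory of Computing*, 3:45–60, 2007.
8. J.-Y. Jaffray and M. Jeleva. Information processing under imprecise risk with the Hurwicz criterion. In *ISIPTA*, pages 233–242, 2007.
9. G. Jeantet and O. Spanjaard. Optimizing the Hurwicz criterion in decision trees with imprecise probabilities. In *Algorithmic Decision Theory*, 2009.
10. R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. In *IEEE Conference on Computational Complexity*, 1999.
11. J. Li, B. Zanuttini and V. Ventos. The complexity of pure maxmin strategies in two-player extensive-form games. *Journal of Artificial Intelligence Research*, 82, 2025.
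12. C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.
13. R. M. Roth and G. Ruckenstein. Efficient decoding of Reed–Solomon codes beyond half the minimum distance. *IEEE Transactions on Information Theory*, 46:246–257, 2000.
14. A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13:55–65, 1979.
15. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1976.
16. M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
17. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.
18. F. Wu, E. Demeulemeester and J. Matuschke. Robust deterministic policies for Markov decision processes under budgeted uncertainty. arXiv:2412.12879, 2024.
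19. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
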